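\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\p{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\d{\,\mathrm d}
\def\id{\mathbf 1}
\def\w{\mathbf w}
\def\U{\mathbf U}
\def\st{\preceq_{\mathrm{st}}}

\title{Worst-case type-I error rates of harmonic mean p-values under Clayton and Gaussian copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest type-I error rate of the weighted harmonic mean of p-values under a Clayton copula, taken over all numbers of p-values and all weights. For every parameter $t>0$ and every threshold, the worst case is the limit of infinitely many equally weighted p-values. The same is true of the generalized mean of order $-r<0$ if and only if $r\ge1$. This replaces the upper bound of Chen, Wang, Wang and Zhu, available for $1\le r\le t$, by the exact value, and gives optimal thresholds in closed form. We also treat one-sided Gaussian p-values whose correlations are all at least $\rho>0$. Their harmonic mean divided by $\rho$ is a valid p-value in every dimension, and this constant is optimal.
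\end{abstract}

\section{Preamble: Connection between many p-values and large portfolios}\label{sec:pre}

The reciprocal of a uniform p-value is a Pareto variable with infinite mean. Hence the reciprocal of a weighted harmonic mean of p-values can be read as the loss $S$ of a portfolio, and a valid threshold is a bound on its Value-at-Risk.

Suppose that the losses are iid given a common factor $Y$. As the portfolio is divided ever more finely, its loss tends to $\E[S\mid Y]$. This limit is a standard approximation in credit risk \citep{G03}. There it is regarded as too optimistic, because it omits idiosyncratic risk and is smaller than $S$ in convex order. For the models in this paper we prove that
\begin{equation}\label{eq:dom}
S\st \E[S\mid Y],
\end{equation}
where $X\st X'$ means $\p(X>x)\le\p(X'>x)$ for all $x\in\R$. A threshold calibrated for infinitely many p-values is therefore valid for any finite number of them.

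\section{Introduction}\label{sec:intro}

The harmonic mean p-value of \citet{W19} is a popular way to test a global null hypothesis with dependent p-values. Under arbitrary dependence, the harmonic mean of $n$ p-values needs a multiplier of order $\log n$ \citep{VW20}, and this order is needed even under independence. \citet{CWWZ24} found that some forms of positive dependence permit a correction that does not depend on $n$. We determine the best such corrections.

For $n\ge2$, let $\Delta_n$ be the set of non-negative weight vectors $\w=(w_1,\dots,w_n)$ with sum $1$. The p-values $\U=(U_1,\dots,U_n)$ have standard uniform margins, and
\[
M^\w_{-r}(\U)=\Big(\sum_{i=1}^n w_iU_i^{-r}\Big)^{-1/r},\qquad r>0.
\]
The harmonic mean corresponds to $r=1$. We omit $\w$ when the weights are equal. For $t>0$, we write $\U\sim\mathrm{Clayton}(t)$ if $\U$ has distribution function $(\sum_i u_i^{-t}-n+1)^{-1/t}$. Let $G_a$ be the Gamma distribution function with shape $a$ and scale $1$. The words increasing and decreasing are used in the weak sense.

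Our starting point is Theorem 2 of \citet{CWWZ24}, which concerns $\U\sim\mathrm{Clayton}(t)$ with $t\ge1$. Its first part says that $M^\w_{-r}(\U)$ is anti-conservative at all levels if $r\ge t$ and the weights are positive. Its second part is the guarantee
\begin{equation}\label{eq:old}
\p(M^\w_{-r}(\U)\le p)\le G_{1/t}\Big(\frac1{p^{-t}-1}\Big),\qquad 1\le r\le t,\quad p\in(0,1).
\end{equation}
We improve this second part. For the harmonic mean, \eqref{eq:old} does not cover $t<1$, where the simulations in that paper show the largest inflation. For $t>1$, the bound behaves like $p/\Gamma(1+1/t)$ as $p\downarrow0$, and so it exceeds $p$ by a constant factor.

Our main result (Theorem \ref{th:clayton}) is that, for all $t>0$, $r\ge1$ and $p\in(0,1)$,
\begin{equation}\label{eq:main}
\sup_{n\ge2,\ \w\in\Delta_n}\p(M^\w_{-r}(\U)\le p)=G_{1/t}(y),
\quad\text{where}\quad \int_0^\infty\Big(1+\frac xy\Big)^{r/t}e^{-x}\d x=p^{-r}.
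\end{equation}
This value is strictly below \eqref{eq:old} whenever $r<t$, and the restriction $r\ge1$ is necessary. Proposition \ref{pr:thr} turns \eqref{eq:main} into explicit thresholds, which stay valid if only a lower bound on $t$ is known. Theorems \ref{th:gauss} and \ref{th:factor} give bounds of the same kind for Gaussian copulas with positive correlations, which \citet{CWWZ24} examined by simulation.

Several recent papers study the limit $p\downarrow0$. \citet{GMWW25} and \citet{CGSS25} establish asymptotic validity under multivariate regular variation. \citet{L26} obtains second-order expansions, including for Clayton copulas, and first-order results in growing dimension. At a fixed level, \citet{O26} identifies the large-$n$ limit of the Cauchy combination statistic under Gaussian equicorrelation. Our contribution is that the corresponding limit for the harmonic mean bounds every finite case at every level.

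In risk management, \citet{CHWZ25} order portfolios by majorization in the Pareto--Clayton model, which is the case $r=t\ge1$ here. \citet{MCL26} extend such comparisons to other background risk models and some Archimedean copulas. When $r=t$, the common factor can be pulled out of the sum and Jensen's inequality applies directly; this is also how \eqref{eq:old} was proved. No such factorization exists when $r\ne t$.

Section \ref{sec:gen} contains two general results. Section \ref{sec:main} proves the bounds for Clayton and Gaussian copulas. Section \ref{sec:thr} derives the thresholds, Section \ref{sec:num} evaluates them, and Section \ref{sec:con} concludes.

\section{Some observations and general results}\label{sec:gen}

We first note that a bound of the form \eqref{eq:dom} is automatically sharp, and that it requires an infinite mean.

\begin{proposition}\label{pr:limit}
Let $U_1,U_2,\dots$ be standard uniform and, given $Y$, iid with a non-degenerate distribution. Let $r>0$, and suppose that $T=\E[U_1^{-r}\mid Y]$ is finite and continuously distributed.
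\begin{enumerate}
\item[(i)] For $p\in(0,1)$, $\p(M_{-r}(U_1,\dots,U_n)\le p)\to\p(T\ge p^{-r})$ as $n\to\infty$.
\item[(ii)] If $r<1$, then for each $n$ and $\w\in\Delta_n$ there is $p\in(0,1)$ such that $\p(M^\w_{-r}(\U)\le p)>\p(T\ge p^{-r})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from the law of large numbers given $Y$. For (ii), put $S=\sum_iw_iU_i^{-r}$. Both $S$ and $T$ exceed $1$ and have mean $1/(1-r)$. If the claim failed, we would have $S\st T$, and the equal means would force equal distributions. However, $S$ is non-degenerate given $Y$, with conditional mean $T$. Hence $\E[\sqrt S]<\E[\sqrt T]$, a contradiction.
\end{proof}

The next fact supplies the concavity needed when $r<t$.

\begin{proposition}\label{pr:ratio}
Let $b\in(0,1)$, let $\nu$ be a finite measure on $(0,\infty)$ with a positive density, and let $q$ be bounded, continuous and increasing on $(0,\infty)$. Then
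\[
y\mapsto\frac{\int q(u)(y+u)^{-b}\,\nu(\mathrm du)}{\int (y+u)^{-b}\,\nu(\mathrm du)}
\]
is increasing and concave on $(0,\infty)$.
\end{proposition}

\begin{proof}
Let $\pi_y$ be the probability measure proportional to $(y+u)^{-b}\nu(\mathrm du)$. The ratio equals $q(0+)+\int\pi_y((c,\infty))\d q(c)$, so it suffices to treat $\pi_y((c,\infty))$ for a fixed $c>0$. This probability is $R(y)/(1+R(y))$, where
\[
R(y)=\int_c^\infty\Big(\int_0^c\frac{\nu(\mathrm dz)}{f_{z,u}(y)}\Big)^{-1}\nu(\mathrm du),
\qquad f_{z,u}(y)=\Big(\frac{y+z}{y+u}\Big)^b .
\]
For $z<u$, the function $f_{z,u}$ is positive, increasing and concave. By the Cauchy--Schwarz inequality,
\[
\Big(\int_0^c\frac{\nu(\mathrm dz)}{f_{z,u}(y)}\Big)^{-1}
=\min_g\int_0^c f_{z,u}(y)g(z)^2\,\nu(\mathrm dz),
\]
where $g$ ranges over bounded measurable functions with $\int_0^cg\d\nu=1$. Integrals and minima of increasing concave functions are increasing and concave. Thus $R$ has these properties, and so does $R/(1+R)$.
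\end{proof}

\section{Worst-case error rates for dependent p-values}\label{sec:main}

\subsection{Clayton copulas}

Let $\xi,\xi_1,\xi_2,\dots$ be iid standard exponential variables. If $Y\sim G_{1/t}$ is independent of them, then
\begin{equation}\label{eq:frailty}
U_i=(1+\xi_i/Y)^{-1/t},\qquad i=1,\dots,n,
\end{equation}
defines $\U\sim\mathrm{Clayton}(t)$; see \citet{MO88}. For $a>0$, let
\begin{equation}\label{eq:m}
m_a(y)=\E[(1+\xi/y)^a]=y^{-a}e^y\int_y^\infty x^ae^{-x}\d x,\qquad y>0.
\end{equation}
This function decreases continuously and strictly from $\infty$ to $1$, and $\E[U_i^{-r}\mid Y]=m_{r/t}(Y)$.

The cases $a\ge1$ and $a<1$, where $a=r/t$, need different tools. The first tool lets us replace one summand by its conditional mean when the other summands are concave in $Y^{-a}$.

\begin{proposition}\label{pr:replace}
Let $a>0$, let $Y\sim G_a$ be independent of $\xi$, and let $Q:(0,\infty)\to[0,\infty)$ be increasing and concave. Then
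\[
(1+\xi/Y)^a+Q(Y^{-a})\st m_a(Y)+Q(Y^{-a}).
\]
\end{proposition}

\begin{proof}
Fix $s\in\R$. The function $y\mapsto m_a(y)+Q(y^{-a})$ is continuous, strictly decreasing and unbounded near $0$. If it always exceeds $s$, there is nothing to prove. Otherwise it equals $s$ at a unique point $y_1$, and the right-hand side exceeds $s$ with probability $G_a(y_1)$.

Choose $c\ge0$ such that $Q(x)\le Q(y_1^{-a})+c(x-y_1^{-a})$ for all $x>0$. Put $s'=m_a(y_1)+cy_1^{-a}$ and $X=Y+\xi$. If the left-hand side exceeds $s$, then $Y^a<(X^a+c)/s'$. The pair $(Y,X)$ has density $y^{a-1}e^{-x}/\Gamma(a)$ on $0<y<x$. Integrating over $y$ first gives
\begin{align*}
\Gamma(a+1)\,\p\Big(Y^a<\frac{X^a+c}{s'}\Big)
&=\int_0^\infty\min\Big\{x^a,\frac{x^a+c}{s'}\Big\}e^{-x}\d x\\
&\le\int_0^{y_1}x^ae^{-x}\d x+\frac1{s'}\int_{y_1}^\infty(x^a+c)e^{-x}\d x\\
&=\int_0^{y_1}x^ae^{-x}\d x+y_1^ae^{-y_1}=\Gamma(a+1)G_a(y_1).
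\end{align*}
The last line uses \eqref{eq:m} and integration by parts.
\end{proof}

For $a<1$, the other summands are convex in $Y^{-a}$, and Proposition \ref{pr:replace} does not apply. We use instead the normalized residual
\begin{equation}\label{eq:F}
F(y,x)=\frac{(y+x)^a-\E[(y+\xi)^a]}{D(y)},\qquad D(y)=\E[\xi(y+\xi)^{a-1}],
\end{equation}
for $y>0$ and $x\ge0$. It satisfies $\E[F(y,\xi)]=0$ for each fixed $y$. The second tool gives the sign of this expectation when $y$ depends concavely on $\xi$.

\begin{proposition}\label{pr:curve}
Let $a\in(0,1)$. Then $|F(y,x)|\le6(1+x)$. Moreover, $\E[F(v(\xi),\xi)]\le0$ for every increasing, concave and twice continuously differentiable $v:[0,\infty)\to(0,\infty)$.
\end{proposition}

\begin{proof}
Jensen's inequality for the density $ue^{-u}$ gives $D(y)\ge(y+2)^{a-1}$. The difference $(y+x)^a-y^a$ is at most $xy^{a-1}$, which we use for $y\ge1$, and at most $1+x$, which we use for $y<1$. In both cases,
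\[
0\le\frac{(y+x)^a-y^a}{D(y)}\le3(1+x).
\]
Subtracting the expectation proves the bound on $F$.

Define the smooth function
\[
\Psi(y,x)=\int_x^\infty(u-x)F(y,u)e^{-u}\d u=\frac{\mathrm{Cov}((\xi-x)_+,(y+\xi)^a)}{D(y)},
\]
and denote its partial derivatives by subscripts. Since $F(y,\cdot)$ is increasing and $\E[F(y,\xi)]=0$,
\begin{equation}\label{eq:psix}
\Psi_x\le0,\qquad\Psi_x(y,0)=0,\qquad\Psi_{xx}(y,x)=F(y,x)e^{-x}.
\end{equation}
A direct calculation gives $\mathrm{Cov}((\xi-x)_+,\id_{\{\xi>u\}})=q_x(u)ue^{-u}$, where
\[
q_x(u)=\begin{cases}e^{-x}(e^u-1)/u,&0<u\le x,\\ 1-(x-1+e^{-x})/u,&u>x.\end{cases}
\]
Each $q_x$ is bounded, continuous and increasing, and $q_0=1$. Writing $(y+\xi)^a=y^a+a\int_0^\infty(y+u)^{a-1}\id_{\{\xi>u\}}\d u$, we get
\[
\Psi(y,x)=a\,\frac{\int_0^\infty q_x(u)(y+u)^{a-1}ue^{-u}\d u}{\int_0^\infty(y+u)^{a-1}ue^{-u}\d u}.
\]
Proposition \ref{pr:ratio} with $b=1-a$, together with $\Psi(y,0)=a$, yields
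\begin{equation}\label{eq:psiy}
\Psi_y\ge0,\qquad\Psi_{yy}\le0,\qquad\Psi_y(y,0)=0.
\end{equation}

Now let $J(x)=\Psi_x(v(x),x)-v'(x)\Psi_y(v(x),x)$. By \eqref{eq:psix} and \eqref{eq:psiy}, $J(0)=0$ and $J\le0$. The mixed derivatives cancel in $J'$. With all derivatives of $\Psi$ evaluated at $(v(x),x)$,
\[
J'(x)=\Psi_{xx}-v''(x)\Psi_y-v'(x)^2\Psi_{yy}\ge F(v(x),x)e^{-x}.
\]
Hence $\int_0^xF(v(u),u)e^{-u}\d u\le J(x)\le0$. Letting $x\to\infty$ completes the proof.
\end{proof}

We can now prove \eqref{eq:main}.

\begin{theorem}\label{th:clayton}
Let $t>0$, $r\ge1$, $\w\in\Delta_n$ and $\U\sim\mathrm{Clayton}(t)$. For all $p\in(0,1)$,
\begin{equation}\label{eq:thm}
\p(M^\w_{-r}(\U)\le p)\le B_{t,r}(p):=G_{1/t}\big(m_{r/t}^{-1}(p^{-r})\big).
\end{equation}
With equal weights, the left-hand side tends to $B_{t,r}(p)$ as $n\to\infty$. If instead $r\in(0,1)$, then for every $t$, $n$ and $\w$, inequality \eqref{eq:thm} fails for some $p$.
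\end{theorem}

\begin{proof}
The last two statements follow from Proposition \ref{pr:limit} with $T=m_{r/t}(Y)$. To prove \eqref{eq:thm}, put $a=r/t$, $s=p^{-r}>1$ and $y_0=m_a^{-1}(s)$. Let $V>0$ be the unique solution of
\begin{equation}\label{eq:V}
\sum_{i=1}^nw_i(1+\xi_i/V)^a=s.
\end{equation}
Under \eqref{eq:frailty}, $M^\w_{-r}(\U)\le p$ if and only if $Y\le V$. So we must show that $\E[G_{1/t}(V)]\le G_{1/t}(y_0)$.

The ratio $G'_{1/t}(y)/G'_a(y)$ is proportional to $y^{(1-r)/t}$, which is decreasing. Hence $G_{1/t}\circ G_a^{-1}$ is increasing and concave. By Jensen's inequality, it suffices to prove
\begin{equation}\label{eq:goal}
\E[G_a(V)]\le G_a(y_0).
\end{equation}
As $V$ is continuous in $\w$, we may assume that all weights are positive. For $z\ge0$ and $x>0$, let
\[
g_z(x)=(1+zx^{1/a})^a,\qquad\text{so that}\qquad g_z'(x)=z(x^{-1/a}+z)^{a-1}.
\]
The function $g_z$ is increasing. It is concave if $a\ge1$ and convex if $a<1$. Also, $(1+z/y)^a=g_z(y^{-a})$ and $m_a(y)=\E[g_\xi(y^{-a})]$.

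\underline{Case $a\ge1$.} We replace the summands one at a time, as in Lindeberg's method. Let $Y'\sim G_a$ be independent of $\xi_1,\dots,\xi_n$, and set
\[
S_j=\sum_{i\le j}w_im_a(Y')+\sum_{i>j}w_i(1+\xi_i/Y')^a,\qquad j=0,\dots,n.
\]
The sums $S_{j-1}$ and $S_j$ differ only in the $j$th term. Given $\xi_{j+1},\dots,\xi_n$, their common terms add up to a non-negative, increasing and concave function of $(Y')^{-a}$. Dividing by $w_j$ and applying Proposition \ref{pr:replace} conditionally gives $S_{j-1}\st S_j$. Therefore
\[
\E[G_a(V)]=\p(S_0>s)\le\p(S_n>s)=G_a(y_0).
\]

\underline{Case $a<1$.} Fix $i$ and positive values of $\xi_j$ for $j\ne i$. Let $v(x)$ be the solution of \eqref{eq:V} when $\xi_i=x$. Since $n\ge2$ and the weights are positive, $v$ is defined and positive on all of $[0,\infty)$. It is increasing, and it is smooth by the implicit function theorem. For $y>0$, the inequality $y\le v(x)$ is equivalent to
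\[
w_iy^{1-a}(y+x)^a+\sum_{j\ne i}w_jy^{1-a}(y+\xi_j)^a-sy\ge0.
\]
The left-hand side is concave in $(x,y)$, because weighted geometric means are concave. So the region under $v$ is convex, and $v$ is concave. Proposition \ref{pr:curve}, applied conditionally, shows that $F(V,\xi_i)$ is integrable and $\E[F(V,\xi_i)]\le0$.

Next, the convex function $x\mapsto\E[g_\xi(x)]$ has derivative $D(y)$ at $x=y^{-a}$. Its tangent inequality gives
\[
s=m_a(y_0)\ge m_a(y)+D(y)(y_0^{-a}-y^{-a}),\qquad y>0.
\]
Combining this with \eqref{eq:F} and \eqref{eq:V}, we obtain
\[
\sum_{i=1}^nw_iF(V,\xi_i)=\frac{V^a(s-m_a(V))}{D(V)}\ge\frac{V^a}{y_0^a}-1.
\]
Taking expectations yields $\E[V^a]\le y_0^a$. The function $x\mapsto G_a(x^{1/a})$ has derivative $\exp(-x^{1/a})/\Gamma(a+1)$, so it is increasing and concave. Jensen's inequality now gives \eqref{eq:goal}.
\end{proof}

If $r<t$, then $a<1$ and $m_a(y)<(1+1/y)^a$. Hence $m_a^{-1}(p^{-r})<1/(p^{-t}-1)$, and $B_{t,r}(p)$ is strictly smaller than the bound \eqref{eq:old} for every $p$. The two agree when $r=t$. For $r>t$, the bound \eqref{eq:old} is not available.

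\begin{remark}
Theorem \ref{th:clayton} also concerns Pareto losses $U_i^{-r}$ with tail index $1/r\le1$ and a Clayton survival copula. At each confidence level, the supremum of the Value-at-Risk over all portfolios of unit total exposure is the Value-at-Risk of $m_{r/t}(Y)$. No relation between the tail index and the copula parameter is required.
\end{remark}

\subsection{Gaussian copulas}

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. We consider one-sided p-values $U_i=\bar\Phi(X_i)$, where $\mathbf X\sim\mathrm N(0,\Sigma)$ and $\Sigma$ is a correlation matrix, possibly singular. Put $h=1/\bar\Phi$ and $\lambda=\phi/\bar\Phi$, so that
\[
h=\lambda/\phi,\qquad h'=\lambda h,\qquad\lambda'(x)=\lambda(x)(\lambda(x)-x).
\]
We use the classical bounds $0<\lambda'<1$ \citep{S53}. They imply that $\lambda$ is increasing, that $\lambda'(x)/\lambda(x)=\lambda(x)-x$ is decreasing, and that $x_+\le\lambda(x)\le x_++1$.

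Both proofs below vary one Gaussian coordinate and use the monotone response of the others. This device is familiar from work on positive regression dependence, such as \citet{BY01}.

\begin{theorem}\label{th:gauss}
Let $\rho\in(0,1)$ and suppose that $\Sigma_{ij}\ge\rho$ for all $i,j$. Then, for all $\w\in\Delta_n$ and $p\in(0,1)$,
\[
\p(M^\w_{-1}(\U)\le p)\le p/\rho.
\]
\end{theorem}

\begin{proof}
Write $H=M^\w_{-1}(\U)$, $\lambda_j=\lambda(X_j)$ and $\pi_j=w_jh(X_j)H$, so that $\sum_j\pi_j=1$. Fix $i$ and condition on $(X_j-\Sigma_{ij}X_i)_{j\le n}$, which is independent of $X_i$. Then $H$ is a smooth function of $x=X_i$ that decreases strictly from $1$ to $0$, with
\[
-H'(x)=H\sum_j\pi_j\Sigma_{ij}\lambda_j,\qquad\int_\R\id_{\{H(x)\le p\}}(-H'(x))\d x=p.
\]
Since $1/\phi=h/\lambda$, the second identity gives
\[
\E\Big[\id_{\{H\le p\}}\frac{h(X_i)H}{\lambda_i}\sum_j\pi_j\Sigma_{ij}\lambda_j\Big]=p.
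\]
Multiply by $w_i$ and sum over $i$. Using $\Sigma_{ij}\ge\rho$ and then the Cauchy--Schwarz inequality,
\begin{align*}
p&=\E\Big[\id_{\{H\le p\}}\sum_{i,j}\pi_i\pi_j\Sigma_{ij}\frac{\lambda_j}{\lambda_i}\Big]\\
&\ge\rho\,\E\Big[\id_{\{H\le p\}}\Big(\sum_i\frac{\pi_i}{\lambda_i}\Big)\Big(\sum_j\pi_j\lambda_j\Big)\Big]\ge\rho\,\p(H\le p).\qedhere
\end{align*}
\end{proof}

With a common factor, we can find the worst case at each level. Suppose that
\begin{equation}\label{eq:factor}
X_i=b_iY+N_i,\qquad b_i\in[\sqrt\rho,1],
\end{equation}
where $Y$ is standard normal and $\mathbf N$ is an independent centered Gaussian vector with non-negative covariances and $\mathrm{Var}(N_i)=1-b_i^2$. Such models satisfy the assumption of Theorem \ref{th:gauss}. They include every equicorrelated model with correlation at least $\rho$. For a standard normal $Z$ and $b\in(0,1]$, let
\[
\mu_b(y)=\E\big[h\big(by+\sqrt{1-b^2}\,Z\big)\big],\qquad y\in\R.
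\]
The functions $h$, $h'$ and $h''$ are bounded by a polynomial times $e^{x^2/2}$. As $1-b^2<1$, this makes $\mu_b$ finite and justifies the differentiations below. The function $\mu_b$ increases strictly from $1$ to $\infty$.

\begin{theorem}\label{th:factor}
Let $\rho\in(0,1)$ and assume \eqref{eq:factor}. For all $\w\in\Delta_n$ and $p\in(0,1)$,
\[
\p(M^\w_{-1}(\U)\le p)\le A_\rho(p):=\bar\Phi\big(\mu_{\sqrt\rho}^{-1}(1/p)\big).
\]
With equal weights and equicorrelation $\rho$, the left-hand side tends to $A_\rho(p)$ as $n\to\infty$. Moreover, $A_\rho(p)/p\to1/\rho$ as $p\downarrow0$, so the constant in Theorem \ref{th:gauss} is optimal.
\end{theorem}

\begin{proof}
The limit in $n$ is Proposition \ref{pr:limit}(i). Write $\mu=\mu_{\sqrt\rho}$ and $\sigma=\sqrt{1-\rho}$.

\underline{Step 1: $A_\rho$ is concave and $A_\rho'(0+)=1/\rho$.} Let $W=(y+\sigma Z)/\sqrt\rho$. The identity
\[
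\phi(y)\,\phi\Big(\frac{x-\sqrt\rho\,y}{\sigma}\Big)=\phi(x)\,\phi\Big(\frac{y-\sqrt\rho\,x}{\sigma}\Big),
\]
together with $h=\lambda/\phi$ and $h'=\lambda^2/\phi$, gives
\[
\mu(y)=\frac{\E[\lambda(W)]}{\sqrt\rho\,\phi(y)},\qquad\mu'(y)=\frac{\E[\lambda(W)^2]}{\phi(y)}.
\]
Differentiating $A_\rho(1/\mu(y))=\bar\Phi(y)$, we find
\begin{equation}\label{eq:Aprime}
A_\rho'\Big(\frac1{\mu(y)}\Big)=\frac{(\E[\lambda(W)])^2}{\rho\,\E[\lambda(W)^2]}.
\end{equation}
The logarithmic derivative of the right-hand side with respect to $y$ is
\[
\frac2{\sqrt\rho}\Big(\frac{\E[\lambda'(W)]}{\E[\lambda(W)]}-\frac{\E[\lambda(W)\lambda'(W)]}{\E[\lambda(W)^2]}\Big).
\]
This is non-negative, because the increasing function $\lambda$ and the decreasing function $\lambda'/\lambda$ have non-positive covariance under the law of $W$ reweighted by $\lambda$. Since $1/\mu$ is decreasing, $A_\rho$ is concave. The bounds $x_+\le\lambda(x)\le x_++1$ show that \eqref{eq:Aprime} tends to $1/\rho$ as $y\to\infty$.

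\underline{Step 2: $\mu_{b_i}\le\mu$.} Let $X=by+\sqrt{1-b^2}\,Z$ with $b\in(0,1)$. Gaussian integration by parts gives
\[
\frac{\partial\mu_b(y)}{\partial b}=-\frac1b\E[h''(X)-Xh'(X)]=-\frac2b\E[\lambda'(X)h(X)]<0.
\]
The case $b_i=1$ follows by continuity.

\underline{Step 3: the bound.} Let $V$ be the unique solution of $\sum_jw_jh(b_jV+N_j)=1/p$. Then $\p(M^\w_{-1}(\U)\le p)=\E[\bar\Phi(V)]$. We claim that, for each $i$,
\begin{equation}\label{eq:one}
\E\big[h(b_iV+N_i)/\mu_{b_i}(V)\big]\le1.
\end{equation}
This is trivial if $b_i=1$. Otherwise, condition on the residuals from regressing $\mathbf N$ on $N_i$. The regression coefficients are non-negative, so $V=v(N_i)$ for a smooth decreasing function $v$. Define
\[
C(y,x)=\E\big[h(b_iy+N_i)\id_{\{N_i\le x\}}\big]/\mu_{b_i}(y)\in[0,1].
\]
The derivative $C_y$ is $b_i$ times the covariance of $\lambda(b_iy+N_i)$ and $\id_{\{N_i\le x\}}$ under the law of $N_i$ reweighted by $h(b_iy+\cdot)$. Hence $C_y\le0$. If $f_i$ is the density of $N_i$, then
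\[
\frac{\mathrm d}{\mathrm dx}C(v(x),x)\ge C_x(v(x),x)=\frac{h(b_iv(x)+x)}{\mu_{b_i}(v(x))}f_i(x).
\]
Integrating over $\R$ proves \eqref{eq:one}.

Multiplying \eqref{eq:one} by $w_i$, summing, and using Step 2 gives $\E[1/\mu(V)]\le p$. Since $A_\rho$ is increasing and concave,
\[
\E[\bar\Phi(V)]=\E[A_\rho(1/\mu(V))]\le A_\rho(p).\qedhere
\]
\end{proof}

\section{Thresholds under Clayton copulas}\label{sec:thr}

For $\alpha\in(0,1)$, let $c_t(\alpha)$ be the largest $c$ such that $\p(M^\w_{-1}(\U)\le c)\le\alpha$ for all $n$ and $\w$ when $\U\sim\mathrm{Clayton}(t)$.

\begin{proposition}\label{pr:thr}
Let $L_t(\alpha)=G_{1+1/t}(G_{1/t}^{-1}(\alpha))$. Then
\begin{equation}\label{eq:thr}
c_t(\alpha)=\frac{\alpha-L_t(\alpha)}{1-L_t(\alpha)}.
\end{equation}
This threshold is increasing in $t$. For fixed $t>0$,
\[
\alpha-c_t(\alpha)\sim\frac t{1+t}\,\Gamma(1+1/t)^t\,\alpha^{1+t}\qquad\text{as }\alpha\downarrow0.
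\]
\end{proposition}

\begin{proof}
Put $a=1/t$ and $y=G_a^{-1}(\alpha)$. By Theorem \ref{th:clayton}, $c_t(\alpha)=1/m_a(y)$. Formula \eqref{eq:thr} follows from \eqref{eq:m} and the identity $G_a(y)-G_{a+1}(y)=y^ae^{-y}/\Gamma(a+1)$.

Monotonicity comes from the classical Lorenz ordering of Gamma distributions, whose short proof we recall. For $Y_a\sim G_a$,
\[
L_t(\alpha)=\E\big[(Y_a/a)\id_{\{Y_a\le y\}}\big]=\max_{x\in\R}\big\{\alpha x-\E[(x-Y_a/a)_+]\big\}.
\]
For $a'>a$, construct $Y_{a'}$ by adding an independent $G_{a'-a}$ variable to $Y_a$. Then $\E[Y_a/a\mid Y_{a'}]=Y_{a'}/a'$. By Jensen's inequality, the maximum increases with $a$. So $L_t(\alpha)$ decreases in $t$, and $c_t(\alpha)$ increases.

Finally, $\alpha\sim y^a/\Gamma(a+1)$ and $L_t(\alpha)\sim y^{a+1}/\Gamma(a+2)$ as $\alpha\downarrow0$. By \eqref{eq:thr}, $\alpha-c_t(\alpha)\sim L_t(\alpha)$, which gives the last claim.
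\end{proof}

Consequently, if one only knows that $t\ge t_0>0$, then $c_{t_0}(\alpha)$ is the optimal threshold. For the range $t\ge1$ considered by \citet{CWWZ24}, we get
\[
\sup_{t\ge1,\,n,\,\w}\p(M^\w_{-1}(\U)\le p)=B_{1,1}(p)=1-e^{-p/(1-p)}.
\]
This function vanishes at $0$ and is convex on $(0,1/2)$. The best multiplier for $p\le0.1$ is therefore $10(1-e^{-1/9})\approx1.0516$, in place of their $1.131$.

\section{Numerical examples}\label{sec:num}

Table \ref{tab} compares \eqref{eq:thr} with the thresholds obtained by inverting \eqref{eq:old}. The entries are evaluations of the formulas and involve no simulation.

\begin{table}[h]
\centering
\begin{tabular}{llccccc}
\hline
$\alpha$ & Threshold & $t=0.1$ & $t=0.2$ & $t=0.5$ & $t=1$ & $t=2$\\
\hline
$0.05$ & $c_t(\alpha)$ & 0.02745 & 0.03503 & 0.04451 & 0.04879 & 0.04994\\
 & from \eqref{eq:old} & -- & -- & -- & 0.04879 & 0.04430\\
$0.01$ & $c_t(\alpha)$ & 0.00642 & 0.00796 & 0.00952 & 0.00995 & 0.01000\\
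 & from \eqref{eq:old} & -- & -- & -- & 0.00995 & 0.00886\\
\hline
\end{tabular}
\caption{Thresholds for the harmonic mean under $\mathrm{Clayton}(t)$, rounded to five decimals.}\label{tab}
\end{table}

At $t=2$, almost all of the earlier correction is unnecessary. At $t=0.1$, Kendall's tau is only $1/21$, yet halving the nominal level suffices at both levels shown, however many p-values are merged.

\section{Conclusion}\label{sec:con}

For every Clayton copula with $t>0$ and every $r\ge1$, the worst-case type-I error rate of $M^\w_{-r}$ is that of infinitely many equally weighted p-values (Theorem \ref{th:clayton}). The optimal threshold for the harmonic mean is explicit and needs only a lower bound on $t$ (Proposition \ref{pr:thr}). For one-sided Gaussian p-values with correlations at least $\rho$, the optimal constant multiplier is $1/\rho$ (Theorems \ref{th:gauss} and \ref{th:factor}).

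Two questions remain. We have proved the exact Gaussian bound $A_\rho$ only for the factor models \eqref{eq:factor}, and we do not know whether it holds under the weaker assumption of Theorem \ref{th:gauss}. It would also be useful to characterize the Archimedean copulas for which \eqref{eq:dom} holds.

\end{document}
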